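# Tight Approximation of Min-max Submodular Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In min-max submodular ranking, one ordering of a ground set must serve $k$ agents. Each agent pays the total weighted cover time of her monotone submodular functions, and the largest payment is to be minimized. Chen, Im, Moseley, Xu and Zhang gave an $O(\ln(1/\epsilon)\log(\min\{n,W\})\log k)$-approximation and proved $\Omega(\ln(1/\epsilon)+\log k)$-hardness. Here $\epsilon$ is the smallest non-zero marginal value, $n$ is the number of elements and $W$ is the largest total weight of an agent. They left the gap open.

We close the gap up to a constant factor, with a deterministic combinatorial algorithm whose ratio is
$$(1+o(1))\left(\sqrt{\ln(k/\epsilon)}+\sqrt{\ln(1/\epsilon)}\right)^2 .$$
When $\ln(1/\epsilon)=o(\ln k)$, this is $(1+o(1))\ln k$, and even the leading constant is optimal unless P = NP. A second algorithm replaces $k$ by the rank of the agents' weight matrix. It gives an $O(\log m)$-approximation for non-adaptive decision trees with $m$ hypotheses and any number of agents.

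## 1 Introduction

Azar and Gamzu [1] introduced submodular ranking (SR). Elements are presented one at a time, and a monotone submodular function is covered once the elements presented so far bring its value to one. The task is to choose the order that minimizes the total weighted cover time of a given family of functions.

If each function describes a type of client and its weight is the frequency of that type, SR minimizes the average waiting time in one population. An order that suits one population can be poor for another. Chen, Im, Moseley, Xu and Zhang [2] therefore proposed *min-max submodular ranking for multiple agents* (SRMA). Each population is an agent, and an order is judged by the agent it serves worst. We determine the approximability of this problem up to a small constant factor.

### 1.1 Problem Definition

We are given a ground set $U=[n]$ and a family $\mathcal F$ of monotone submodular functions $f:2^U\to[0,1]$ with $f(\emptyset)<f(U)=1$. Functions that are covered from the start may be discarded. Agent $i\in[k]$ assigns a weight $w^{(i)}_f\ge0$ to each $f\in\mathcal F$. In [2] every agent has her own $m$ functions. To recover that form, let $\mathcal F$ be their union and give weight zero to the functions an agent does not own.

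For a permutation $\pi$ of $U$, let $\operatorname{cov}(f,\pi)$ be the least $t$ with $f(\{\pi(1),\dots,\pi(t)\})=1$. The objective is to minimize
$$\operatorname{cost}(\pi)=\max_{i\in[k]}C_i(\pi),\qquad\text{where } C_i(\pi)=\sum_{f\in\mathcal F}w^{(i)}_f\operatorname{cov}(f,\pi).$$
We write $\pi^*$ for an optimal permutation and $\mathrm{OPT}$ for its cost. With $W=\max_i\sum_f w^{(i)}_f>0$, every permutation satisfies
$$W\le \mathrm{OPT}\le\operatorname{cost}(\pi)\le nW. \tag{1}$$

Let $\epsilon\in(0,1]$ be a lower bound on the non-zero marginal values. We use only its consequence that $f(S)<1$ implies $1-f(S)\ge\epsilon$. Let $d\le\min\{k,|\mathcal F|\}$ be the rank of the matrix $(w^{(i)}_f)$. Functions are accessed through value oracles, and all weights and values are rationals of polynomial length. We abbreviate $S\cup\{v\}$ to $S+v$.

### 1.2 Applications

**Optimal Decision Tree with Multiple Distributions.** A fixed sequence of tests is run until an unknown hypothesis, one of $m$, is identified. Each agent has her own prior, and the largest expected number of tests is to be minimized. For each hypothesis, the fraction of its $m-1$ rivals that a set of tests eliminates is a monotone submodular function [2, 18]. All agents share these $m$ functions, so $d\le m$ and $\epsilon=1/(m-1)$.

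**Search Results for Multiple User Groups.** A user is satisfied after seeing $\kappa$ pages from a set $X$, which corresponds to $f(S)=\min\{|S\cap X|,\kappa\}/\kappa$. When each group of users is an agent, this is generalized min-sum set cover (GMSC) for multiple agents. Here $1/\epsilon$ is the largest requirement $\kappa$.

### 1.3 Our Contributions

The best previous bounds that we know for SRMA are both from [2]. They are $O(\ln(1/\epsilon)\log(\min\{n,W\})\log k)$ and $O(k\ln(1/\epsilon))$, with each logarithm read as at least one.

Our main result (Theorem 2) is a deterministic greedy algorithm with ratio
$$\left(\sqrt{\ln(k/\epsilon)}+\sqrt{\ln(1/\epsilon)}\right)^2+O\big(\sqrt{L\ln L}\big),\qquad L=3+\ln(k/\epsilon).$$
The dependence on $n$ and $W$ disappears, and the two remaining logarithms add instead of multiplying. This matches the lower bound of [2] up to a constant factor and answers the main open question of that paper.

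The new ingredient is a measure of an agent's progress, which we call her *level*. It can be computed without knowing which of her functions the optimum covers early. Adding a random element of the optimum at its optimal position shrinks $e^{-\text{level}}$ by a factor $1-1/n$ in expectation. No constant is lost in this rate, which is why $\ln k$ gets leading coefficient one.

As a warm-up, we give an LP-based algorithm with ratio $(2+o(1))\ln(d/\epsilon)$ (Theorem 1). It is the better of the two when $\epsilon$ is very small or the weight matrix has low rank. Chen et al. also asked for an improved ratio when all agents share the same functions. For that case Theorem 1 gives a bound that is independent of the number of agents.

Finally, we observe that a ratio of $(1-\gamma)\ln(k/\epsilon)$ is NP-hard to achieve for every fixed $\gamma>0$ (Theorem 3). The better of our two ratios is thus always within a factor $2+o(1)$ of the hardness bound. It is within $1+o(1)$ when $\ln(1/\epsilon)=o(\ln k)$.

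### 1.4 Related Works

**Submodular Ranking.** For one agent, Azar and Gamzu [1] proved that the best ratio is $\Theta(\ln(1/\epsilon))$. Im, Nagarajan and van der Zwaan [3] simplified the analysis and extended it to metrics. Min-sum set cover has approximation threshold 4 [4]. For its generalized version, a line of work including [5, 6] has recently reached the same factor [7]. Placing several elements in one time slot, and spreading fractional mass over slots by a kernel, are ideas we take from this line, especially [6].

**Min-max Ordering.** For GMSC with multiple agents, [2] gives a randomized $O(\log k)$-approximation based on knapsack-cover inequalities. Li, Sheng, Zhang and Zhang [8] obtain a randomized $(4+o(1))\ln k$ ratio for a different min-max sequencing problem, in which each agent waits for a single facility.

**Submodular and Partial Cover.** Our covering constraints derive from Wolsey's [9]. Gupta and Levin [10] show that sampling from such constraints shrinks the residual geometrically. Choosing one set to meet many partial covering requirements is studied in [11, 12].

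**Derandomization.** Our greedy rules come from pessimistic estimators, due to Raghavan [13]. The main algorithm uses them as in Young's oblivious rounding [14], where the distribution being rounded appears only in the analysis. The rank bound uses the barycentric spanner argument of Awerbuch and Kleinberg [15].

## 2 Warm-up Algorithm: Greedy with Pooled Weights

This section sets up the tools shared by both algorithms and proves the following.

**Theorem 1.** *Let $L_d=3+\ln(d/\epsilon)$. SRMA has a deterministic polynomial-time algorithm with approximation ratio $2\ln(d/\epsilon)+O(L_d^{2/3})$.*

Submodularity enters only through one standard inequality.

**Fact 1.** *If $f(O)=1$, then $\sum_{v\in O}\big(f(S+v)-f(S)\big)\ge f(S\cup O)-f(S)=1-f(S)$ for every $S\subseteq U$.*

### 2.1 Refining a Permutation

Both algorithms repeatedly improve a complete permutation. A *refinement* is a deterministic polynomial-time procedure that receives a permutation $\pi$ and a guess $T>0$. Throughout, put
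$$M=\max\{1,\operatorname{cost}(\pi)/T\}.$$
The refinement has *guarantee* $g$ if it returns a permutation of cost at most $g(M)\,T$ whenever $T\ge \mathrm{OPT}$. It may fail for smaller $T$.

**Lemma 1.** *Let $\lambda\ge3$. Suppose a refinement has a nondecreasing guarantee $g$ with $g(M)\le c(\lambda+\ln M)$ for an absolute constant $c$. Then SRMA has a deterministic polynomial-time algorithm with ratio $g(M^*)+1$, for some $M^*$ with $1\le M^*=O(\lambda)$.*

*Proof.* Start from any permutation. In each round, refine the current permutation with every guess $T\in\{aW/n: a=n,\dots,n^2\}$, and keep the cheapest permutation seen so far.

By (1), the current ratio $\rho$ is at most $n$, and some guess satisfies $\mathrm{OPT}\le T\le(1+1/n)\mathrm{OPT}$. For this guess $M\le\rho$. The ratio after the round is therefore at most
$$\min\{n,(1+1/n)g(\rho)\}\le g(\rho)+1 .$$
Choose $M^*=O(\lambda)$ such that $c(\lambda+\ln\rho)+1\le\rho/2$ for all $\rho\ge M^*$. After $\lceil\log_2n\rceil$ rounds the ratio is at most $M^*$, and one more round gives the claim. ∎

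A refinement works on a *layout* with $n$ slots, each of which can hold many elements. Initially slot $s$ holds $\pi(s)$. A *move* $(v,s)$ adds a copy of $v$ to slot $s$. There is also an idle move, which adds nothing. Let $S_t$ be the set of elements in slots $1,\dots,t$, so that $S_0=\emptyset$ and $S_n=U$.

A *cell* is a pair $(f,t)$ with $f\in\mathcal F$ and $0\le t<n$. Its *residual* is $r_{f,t}=1-f(S_t)$. The cell is *open* if $r_{f,t}>0$, in which case $r_{f,t}\ge\epsilon$. The *slot cost* of agent $i$ is
$$D_i=\sum_{(f,t)\text{ open}}w^{(i)}_f=\sum_f w^{(i)}_f\,\tau_f,\qquad\text{where }\tau_f=\min\{t:f(S_t)=1\}.$$
Initially $D_i=C_i(\pi)\le MT$, and moves never increase residuals. To *flatten* a layout, order the elements by the first slot that contains them, breaking ties arbitrarily.

We make $H=xn$ moves, for a positive integer $x$. Let $N_t$ count the copies added so far to slots $1,\dots,t$, and put $\eta=2/\sqrt x$. After $h$ moves, the *load potential* is
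$$\Gamma=\sum_{t=1}^n2^{-t}(1+\eta)^{N_t}e^{-\eta th/n}.$$
A distribution on moves is *light* if, for each $t\in[n]$, it adds a copy to one of the slots $1,\dots,t$ with probability at most $t/n$. Primes denote values after the next step.

**Lemma 2.** *Let $\Phi\ge0$ be a potential with initial value at most 1. Suppose that at each step some light distribution satisfies $\mathbb E[\Phi']\le\Phi$, and that the move made minimizes $\Phi'+\Gamma'$ up to an additive $1/H$. Then after $H$ steps we have $\Phi\le3$, and the flattened permutation $\hat\pi$ satisfies*
$$C_i(\hat\pi)\le(x+2\sqrt x+2)\,D_i\qquad\text{for every agent }i.$$

*Proof.* Under a light distribution,
$$\mathbb E\big[(1+\eta)^{N'_t}\big]\le(1+\eta)^{N_t}(1+\eta t/n)\le(1+\eta)^{N_t}e^{\eta t/n},$$
so $\mathbb E[\Gamma']\le\Gamma$. Hence some move does not increase $\Phi+\Gamma$, and the move made increases it by at most $1/H$. The sum starts below 2, so it ends below 3.

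In particular, every term of the final $\Gamma$ is at most 3. For $t\geq1$ this gives
$$N_t\ln(1+\eta)\le\eta xt+t\ln2+\ln3\le(\eta x+2)t .$$
Since $\ln(1+\eta)\ge\eta/(1+\eta/2)$,
$$N_t\le(1+\eta/2)(x+2/\eta)\,t=(\sqrt x+1)^2\,t .$$
Each $S_t$ is a prefix of $\hat\pi$ with at most $t+N_t$ elements. Thus $\operatorname{cov}(f,\hat\pi)\le|S_{\tau_f}|\le(x+2\sqrt x+2)\tau_f$. Multiply by $w_f^{(i)}$ and sum over $f$. ∎

### 2.2 The Pooled Potential

We merge the agents by giving each function the weight $\bar w_f=\max_iw^{(i)}_f$.

**Lemma 3.** *Every permutation $\pi$ satisfies $\sum_f\bar w_f\operatorname{cov}(f,\pi)\le d\cdot\operatorname{cost}(\pi)$.*

*Proof.* Write the vectors $w^{(i)}$ in a fixed basis of their span, and choose $d$ of them with the largest absolute determinant. By Cramer's rule, every $w^{(i)}$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Weights are nonnegative, so $\bar w$ is coordinatewise at most the sum of the chosen vectors. Each of the $d$ chosen agents pays at most $\operatorname{cost}(\pi)$. ∎

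Set
$$K=2\ln(3dM/\epsilon),\qquad q=\lceil K^{1/3}\rceil,\qquad x=\lceil K/q\rceil .$$
For the current layout, consider the following polynomial-size linear system. Its variables are move probabilities $z_{v,s}\ge0$ and target cover times $c_f\in[0,n]$. We abbreviate $p_{f,t}=\frac q{2n}\big(2-\frac{qc_f}t\big)$, which is affine in $c_f$.
$$\sum_fw^{(i)}_fc_f\le T\qquad\forall i\in[k],\tag{2}$$
$$\sum_{v\in U}\sum_{s\le t}z_{v,s}\le t/n\qquad\forall t\in[n],\tag{3}$$
$$\sum_{v\in U}\sum_{s\le t}z_{v,s}\big(f(S_t+v)-f(S_t)\big)\ge p_{f,t}\,r_{f,t}\qquad\forall f\in\mathcal F,\ 1\le t<n.\tag{4}$$

Let $P_{f,t}$ be the sum of the values $p_{f,t}$ over the steps taken so far, and define
$$\Phi=\frac1{dMT}\sum_f\sum_{t=1}^{n-1}\bar w_f\,r_{f,t}\,e^{P_{f,t}} .$$

> **Algorithm 1: Pooled Greedy** (input $\pi$ and $T$)
> 1. Create the initial layout and set all $P_{f,t}=0$.
> 2. Repeat $H=xn$ times:
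>    - Solve (2)–(4), and report failure if the system is infeasible.
>    - Add $p_{f,t}$ to each $P_{f,t}$.
>    - Make a move that minimizes the resulting $\Phi+\Gamma$ up to an additive $1/H$.
> 3. Return the flattened layout.

All exponents are polynomially bounded, so the potentials can be evaluated to the required accuracy in polynomial time.

*Proof of Theorem 1.* Let $T\ge \mathrm{OPT}$.

*The system is feasible for every layout.* Take $c_f=\operatorname{cov}(f,\pi^*)$, which satisfies (2). Define $z$ through its partial sums:
$$\sum_{s\le t}z_{\pi^*(a),s}=\frac q{2n}\max\Big\{0,\,2-\frac{qa}t\Big\}\qquad(a,t\in[n]).$$
The right side is nondecreasing in $t$, so $z\ge0$. Constraint (3) holds because
$$\sum_{a\ge1}\max\{0,2-qa/t\}\le\int_0^{2t/q}(2-qy/t)\,dy=2t/q .$$
Each of $\pi^*(1),\dots,\pi^*(c_f)$ has partial sum at least $\max\{0,p_{f,t}\}$. These elements cover $f$, so Fact 1 gives (4).

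*Lemma 2 applies.* Initially $\Phi\le1$, by Lemma 3. Given any solution of the system, make move $(v,s)$ with probability $z_{v,s}$ and stay idle otherwise. This distribution is light by (3). By (4),
$$\mathbb E[r'_{f,t}]\le(1-p_{f,t})\,r_{f,t}\le e^{-p_{f,t}}r_{f,t},$$
and hence $\mathbb E[\Phi']\le\Phi$.

*The final slot costs are small.* Let $\bar c_f$ be the average of $c_f$ over the $H$ steps. These averages satisfy (2). For any agent, the cells with $t\le q\bar c_f$ therefore have total weight at most $qT+W\le(q+1)T$. Every other cell has
$$P_{f,t}=\frac{xq}2\Big(2-\frac{q\bar c_f}t\Big)\ge\frac K2 .$$
If such a cell is open, then $r_{f,t}e^{P_{f,t}}\ge\epsilon e^{K/2}=3dM$. Since $\Phi\le3$, these open cells have total $\bar w$-weight at most $T$. Thus $D_i\le(q+2)T$ for every $i$.

By Lemma 2, the output costs at most
$$(x+2\sqrt x+2)(q+2)\,T\le\big(K+O(K^{2/3})\big)T .$$
Apply Lemma 1 with $\lambda=L_d$. At $M=M^*=O(L_d)$ we have $K=2\ln(d/\epsilon)+O(\ln L_d)$, which gives the theorem. ∎

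## 3 Level-Balancing Greedy for SRMA

Algorithm 1 averages target cover times over many steps. This costs a factor two, even when $\epsilon=1$. Our main algorithm sets no targets and solves no linear program. It summarizes each agent by one number and favors the agents whose numbers lag.

Given the current layout, define for $u\ge0$
$$G_i(u)=\sum_{f\in\mathcal F}\sum_{t=0}^{n-1}w^{(i)}_f\ln\Big(1+\frac{r_{f,t}\,e^u}M\Big)-(u+2)T .$$
The *level* of agent $i$ is
$$\ell_i=\sup\{u\ge0:G_i(u)\le0\}\in[0,\infty].$$
The function $G_i$ is continuous and convex, and $G_i(0)\le D_i/M-2T\le-T$. Consequently, for every real $u\ge0$,
$$G_i(u)\le0\iff u\le\ell_i.\tag{5}$$

To see what the level measures, suppose that $T\ge\mathrm{OPT}$ and that every cell closed by $\pi^*$ has residual at most $e^{-u}$ in our layout. Those cells contribute at most $T$ to the sum in $G_i(u)$. The remaining cells weigh at most $T$, so they contribute at most $(u+1)T$. The level is then at least $u$, although its definition never refers to $\pi^*$.

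Set
$$A=3+\ln(kM/\epsilon),\qquad B=3+\ln(M/\epsilon),\qquad x=\big\lfloor A+\sqrt{AB}\big\rfloor .$$
After $h$ moves we compare each level with the clock $h/n$, using the potential
$$\Phi=\frac1k\sum_{i=1}^ke^{h/n-\ell_i},\qquad\text{with }e^{-\infty}=0 .$$

> **Algorithm 2: Level-Balancing Greedy** (input $\pi$ and $T$)
> 1. Create the initial layout.
> 2. Repeat $H=xn$ times: try all $n^2+1$ moves, and make one that minimizes the resulting $\Phi+\Gamma$ up to an additive $1/H$.
> 3. Return the flattened layout.

**Running time.** The load potential is easily computed within $1/(4H)$. It then suffices to compute each $e^{-\ell_i}$ within $2\zeta$, where $\zeta=e^{-x}/(8H)$. For this, put $R=\ln(1/\zeta)$ and find $\hat\ell=\min\{\ell_i,R\}$ within $\zeta$. Convexity and $G_i(0)\le-T$ imply $|G_i(u)|\ge T|u-\hat\ell|/R$ on $[0,R]$. Hence bisection based on (5) succeeds when $G_i$ is evaluated to polynomially many bits.

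**Unknown $\epsilon$.** Both algorithms use $\epsilon$ only to choose their integer parameters $x$ and $q$. If a parameter exceeds $n$, then by (1) every permutation meets the guarantee. When $\epsilon$ is unknown, one can therefore try all parameter values in $[n]$.

## 4 Analysis

**Theorem 2.** *Let $L=3+\ln(k/\epsilon)$. Algorithm 2, iterated as in Lemma 1, is a deterministic polynomial-time algorithm for SRMA with approximation ratio*
$$\left(\sqrt{\ln(k/\epsilon)}+\sqrt{\ln(1/\epsilon)}\right)^2+O\big(\sqrt{L\ln L}\big).$$
*In particular, the ratio is $O(1+\ln k+\ln(1/\epsilon))$.*

Assume $T\ge \mathrm{OPT}$ throughout this section. We first note that a high level forces a low slot cost.

**Fact 2.** *If $y>0$ and $\ell_i\ge y+\ln(M/\epsilon)$, then $D_i\le(1+B/y)\,T$.*

*Proof.* Let $u=y+\ln(M/\epsilon)$. Every open cell has $\ln(1+r_{f,t}e^u/M)\ge y$. By (5), $yD_i\le(u+2)T\le(y+B)T$. ∎

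The key lemma states that a single light distribution raises the levels of all agents at once.

**Lemma 4.** *Fix any layout reached by the algorithm. Choose $s\in[n]$ uniformly at random and make the move $(\pi^*(s),s)$. Then every agent $i$ satisfies*
$$\mathbb E\big[e^{-\ell'_i}\big]\le\Big(1-\frac1n\Big)e^{-\ell_i}.$$

We derive the theorem from this lemma and prove the lemma afterwards.

*Proof of Theorem 2.* Levels are nonnegative, so initially $\Phi\le1$. The distribution in Lemma 4 is light, and under it
$$\mathbb E[\Phi']\le e^{1/n}(1-1/n)\,\Phi\le\Phi .$$
Thus Lemma 2 applies. At the end $h/n=x$ and $\Phi\le3$, so every agent has $\ell_i\ge x-\ln(3k)$. By the choice of $x$,
$$\ell_i-\ln(M/\epsilon)\ \ge\ x-\ln3-(A-3)\ \ge\ \sqrt{AB}+2-\ln3\ \ge\ \sqrt{AB}.$$
Fact 2 with $y=\sqrt{AB}$ gives $D_i\le(1+\sqrt{B/A})\,T$.

We have $3\le B\le A$ and $x\le A+\sqrt{AB}\le2A$. By Lemma 2, the output $\hat\pi$ satisfies
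$$\begin{aligned}
\frac{\operatorname{cost}(\hat\pi)}T&\le(x+2\sqrt x+2)\big(1+\sqrt{B/A}\big)\\
&\le\big(A+\sqrt{AB}\big)\big(1+\sqrt{B/A}\big)+4\sqrt{2A}+4\\
&\le\big(\sqrt A+\sqrt B\big)^2+8\sqrt A\ =:\ g(M).
\end{aligned}$$

The function $g$ is nondecreasing, and $g(M)\le12A=12(L+\ln M)$. Lemma 1 with $\lambda=L$ gives the ratio $g(M^*)+1$, where $M^*=O(L)$. Put $\mu=3+\ln M^*=O(\ln L)$. At $M=M^*$,
$$\sqrt A+\sqrt B\le\sqrt{\ln(k/\epsilon)}+\sqrt{\ln(1/\epsilon)}+2\sqrt\mu .$$
Squaring, and using $8\sqrt A+1=O(\sqrt L)$, gives the stated ratio. ∎

*Proof of Lemma 4.* Fix an agent and drop the index $i$. Moves never increase $G$, so an infinite level stays infinite and the claim holds. Assume from now on that $\ell<\infty$. Then $G(\ell)\le0$ by (5).

For a cell $j=(f,t)$, write $w_j=w_f$ and $r_j=r_{f,t}$. Call the cell *early* if $t<\operatorname{cov}(f,\pi^*)$ and *late* otherwise. Then
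$$\sum_{j\text{ early}}w_j=C(\pi^*)\le T.\tag{6}$$
Define
$$\sigma_j=\frac{r_je^\ell/M}{1+r_je^\ell/M}\in[0,1),\qquad Z=\sum_{j\text{ late}}w_j\sigma_j .$$

*Step 1: $Z$ is positive.* If $Z=0$, then $w_jr_j=0$ for every late cell. Using (6), $r_j\le1$ and $M\ge1$, we would have
$$G(u)\le T\ln(1+e^u)-(u+2)T\le0\qquad\text{for all }u\ge0 .$$
This contradicts $\ell<\infty$.

*Step 2: the $n$ moves make total progress at least one.* Suppose the move $(\pi^*(s),s)$ changes $r_j$ to $(1-\alpha_{j,s})r_j$. Here $\alpha_{j,s}\in[0,1]$, and we put $\alpha_{j,s}=0$ if $r_j=0$. The move adds $\pi^*(s)$ to every $S_t$ with $t\ge s$.

If $j=(f,t)$ is late and open, then $\pi^*(1),\dots,\pi^*(t)$ cover $f$. Fact 1 gives
$$\sum_{s=1}^n\alpha_{j,s}=\sum_{s=1}^t\frac{f(S_t+\pi^*(s))-f(S_t)}{1-f(S_t)}\ge1 .$$
Define the progress of the $s$-th move as
$$\delta_s=\frac1Z\sum_{j\text{ late}}w_j\sigma_j\alpha_{j,s}\in[0,1].$$
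Only open cells have $\sigma_j>0$, so
$$\sum_{s=1}^n\delta_s\ge1.\tag{7}$$

*Step 3: progress $\delta_s$ multiplies $e^{-\ell}$ by at most $1-\delta_s$.* Fix $s$, and let $G^{(s)}$ and $\ell^{(s)}$ be the function and the level after the $s$-th move. For every $\xi\ge0$,
$$G^{(s)}(\ell+\xi)-G(\ell)=\sum_jw_j\ln\Big(1+\sigma_j\big((1-\alpha_{j,s})e^\xi-1\big)\Big)-\xi T .$$
The argument of each logarithm lies in $(0,e^\xi]$. By (6), the early cells contribute at most $\xi T$, which the last term cancels. For the late cells we use $\ln(1+z)\le z$. Together with $G(\ell)\le0$, this gives
$$G^{(s)}(\ell+\xi)\le\sum_{j\text{ late}}w_j\sigma_j\big((1-\alpha_{j,s})e^\xi-1\big)=Z\big((1-\delta_s)e^\xi-1\big).$$

If $\delta_s<1$, the right side vanishes at $\xi=-\ln(1-\delta_s)$, so $\ell^{(s)}\ge\ell-\ln(1-\delta_s)$. If $\delta_s=1$, it is negative for every $\xi$, so $\ell^{(s)}=\infty$. In both cases
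$$e^{-\ell^{(s)}}\le(1-\delta_s)\,e^{-\ell}.$$
Averaging over $s$ and applying (7) proves the lemma. ∎

## 5 Inapproximability Results and Tight Approximation for Special Cases

### 5.1 Inapproximability Results

We use the following theorem of Dinur and Steurer [16], which builds on Moshkovitz [17]. *For every fixed $\beta>0$, it is NP-hard to approximate set cover on $\nu$ points within $(1-\beta)\ln\nu$.*

The reduction of [2] creates one agent per point. We create one agent per block of points, so that both parameters enter the bound.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and a rational $\theta\in[0,1]$. It is NP-hard to approximate SRMA within $(1-\gamma)\ln(k/\epsilon)$. This holds on a family of instances with one explicit coverage function per agent, along which $k/\epsilon\to\infty$ and $\ln(1/\epsilon)/\ln(k/\epsilon)\to\theta$.*

*Proof.* Take a set cover instance with $\nu$ points. Instances with bounded $\nu$ are solvable in polynomial time, so assume that $\nu$ is large. Let $b=\lceil\nu^\theta\rceil$ and $k=\lceil\nu/b\rceil$, so that $\nu\le kb\le2\nu$. Duplicate points until there are exactly $kb$, which does not change the feasible covers. Split the points into $k$ blocks of size $b$.

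Let $U$ be the collection of available sets. Agent $i$ has one function, of weight one, equal to the fraction of block $i$ that is covered. We may take $\epsilon=1/b$. Then $k/\epsilon=kb$, and both stated limits hold as $\nu\to\infty$.

The cost of a permutation is the length of its shortest prefix that covers every point. The two problems thus have the same optimum, and a permutation yields a cover whose size is its cost. For large $\nu$,
$$(1-\gamma)\ln(k/\epsilon)\le(1-\gamma)\ln(2\nu)\le(1-\gamma/2)\ln\nu,$$
and the theorem follows with $\beta=\gamma/2$. ∎

The bound also holds when every agent must give positive weight to every function. Let each agent give weight $1/(k\nu)$ to the other agents' functions. This increases the cost of any permutation by a factor of at most $1+1/\nu$, which the slack in the last inequality absorbs.

### 5.2 Tight Approximation for Special Cases

Theorem 2, together with the case $\theta=0$ of Theorem 3, determines the leading constant when the number of agents dominates.

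**Corollary 1.** *If $\ln(1/\epsilon)=o(\ln k)$, then SRMA has a deterministic $(1+o(1))\ln k$-approximation. For every fixed $\gamma>0$, a ratio of $(1-\gamma)\ln k$ is NP-hard to achieve, even when $\epsilon=1$.*

This covers min-sum set cover for multiple agents, and GMSC with requirements $k^{o(1)}$. For these problems it sharpens the randomized $O(\log k)$ bound of [2].

Substituting $d\le\min\{k,m\}$ in Theorem 1 handles agents that share their functions.

**Corollary 2.** *If all agents share the same $m$ functions, then SRMA has a deterministic $(2+o(1))\ln(\min\{k,m\}/\epsilon)$-approximation. In particular, the min-max non-adaptive decision tree problem with $m$ hypotheses has a $(4+o(1))\ln m$-approximation for any number of distributions.*

By the remark after Theorem 3, the first bound is within a factor $2+o(1)$ of the best possible unless P = NP.

## 6 Conclusion

Unless P = NP, the best polynomial-time ratio for min-max submodular ranking is $\Theta(1+\ln k+\ln(1/\epsilon))$. Serving $k$ agents fairly thus adds a logarithmic term to the single-agent ratio instead of multiplying it. When that term dominates, level-balancing greedy attains its exact coefficient.

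We have not determined the leading constant when $\ln(1/\epsilon)=\Omega(\ln k)$, where our upper and lower bounds differ by a factor of at most $2+o(1)$. A single algorithm that interpolates between Theorems 1 and 2 might narrow this difference.
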